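# Nonparametric High-Order Markov Switching Models Are Identifiable for Almost Every Switching Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for regime-dependent causal discovery confine the true model and its competitors to a restricted family, usually Gaussian. They leave open whether the recovered regimes belong to the data or to that choice of family. We show that no such family is needed. Fix any number of positive, locally Lipschitz transition densities, of any lag order, that are linearly independent at almost every history. For every regime transition matrix outside one algebraic hypersurface, the resulting Markov Switching Model is identifiable among all nonparametric models with persistent regimes and no more of them. For almost every unrestricted regime prior, the mechanisms are identified up to one constant linear recombination, and this ambiguity cannot be removed. Regime-dependent causal graphs are therefore identifiable without Gaussian noise or analytic functions. Exact examples show that neither the exceptional set nor continuity can be dropped.

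## 1 Introduction

Regime-dependent causal discovery explains a nonstationary time series by a few stationary mechanisms and a hidden process that selects among them (Saggioro et al., 2020). Markov Switching Models (MSMs; Hamilton, 1989) formalise this idea. Balsells-Rodas et al. (2024a) proved identifiability of first-order MSMs with analytic Gaussian transitions, and Balsells-Rodas et al. (2024b, 2026a) extended the result to any order. Later work covers exponential-family noise with instantaneous effects (Hulsman et al., 2026), and recurrent switching among latent Gaussian regimes (Balsells-Rodas et al., 2026b).

These results restrict the competing model as well as the true one. Even the nonparametric analysis of Balsells-Rodas et al. (2024b) draws both from a single linearly independent family, following Yakowitz and Spragins (1968). A family that contains mixtures of its members is not linearly independent. This approach therefore cannot distinguish two Gaussian regimes from one bimodal regime, and Section 5 shows that the two can generate exactly the same process.

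Without autoregression the problem is settled: a Hidden Markov Model (HMM) with an invertible transition matrix is nonparametrically identifiable under mild conditions (Gassiat et al., 2016; Alexandrovich et al., 2016). With autoregression, the closest results are those of Hu and Shum (2012) and Higgins and Jochmans (2026). They treat first-order models, allow feedback to the regimes, and impose rank conditions on the observed law. Their diagonalisation arguments separate regimes through the cross-ratios

$$\frac{p_k(y|x)\,p_k(y'|x')}{p_k(y|x')\,p_k(y'|x)}.$$

These do not depend on the regime $k$ in a Gaussian autoregression with a switching intercept. At order $M$, the corresponding ratios also coincide whenever linear Gaussian regimes share their covariance and their lag-$M$ coefficients.

In this work we prove nonparametric identifiability at every order, with no cross-ratio condition and no rank assumption on the observed law (Section 3.1). The mechanisms need not be generic, so they may share parameters, noise laws and edges. Only the switching probabilities must avoid a null set, much as parameters must for faithfulness (Meek, 1995). We then derive the consequences for causal graphs (Section 3.2) and estimation (Section 4), and examine the assumptions through exact examples (Section 5).

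## 2 Background

**Causal Discovery in Time Series.** Let $x_t\in\mathbb R^d$ and fix $M\ge1$. A structural equation model (SEM) of order $M$ sets

$$x_t^{(j)}=f^{(j)}\big(\mathbf{Pa}^{(j)},\varepsilon_t^{(j)}\big),\qquad j=1,\dots,d.$$

The noises are independent, the parents $\mathbf{Pa}^{(j)}$ are coordinates of $x_{t-M},\dots,x_t$, and instantaneous effects are acyclic. The SEM determines the law of $x_t$ given the *history* $h=x_{t-M:t-1}$.

A *mechanism* is a continuous, strictly positive function $p(y|h)$ that is a probability density in $y$ for every $h$. Mechanisms of lower order are included, so $M$ is only an upper bound on the lags. For a finite word $w$ with letters in $\mathbb R^d$, we write $h\cdot w$ for the last $M$ letters of the concatenation $hw$.

**Markov Switching Models.** An MSM consists of mechanisms $p_1,\dots,p_K$, a stochastic matrix $Q$, and an arbitrary initial law for $(x_{1:M},s_M)$. For $t>M$, given the past,

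$$s_t\sim Q(s_{t-1},\cdot),\qquad x_t\sim p_{s_t}(\cdot\,|\,x_{t-M:t-1}).\tag{1}$$

We call the MSM *persistent* if $Q_{kk}>0$ for all $k$, so that every regime can last more than one step.

Balsells-Rodas et al. (2024b) also allow any prior $c$ on regime paths. We call this a *free-prior MSM*:

$$p(x_{1:T})=\sum_{s_{M:T}}c(s_{M:T})\,\pi_{s_M}(x_{1:M})\prod_{t=M+1}^Tp_{s_t}(x_t|x_{t-M:t-1}).\tag{2}$$

Here $s_M$ ranges over a finite set of its own, and the $\pi_j$ are continuous positive densities.

We write $\mathbf p=(p_1,\dots,p_K)^\top$ and $D(h,y)=\operatorname{diag}\mathbf p(y|h)$. The vector of ones is $\mathbf 1$. Tildes mark a competing model.

## 3 Identifiability Analysis

We first identify the mechanisms and the switching law, and then the causal structure.

### 3.1 Nonparametric High-Order MSMs

**Definition 3.1.** An MSM with $K$ regimes is *nonparametrically identifiable* from length $T$ if the following holds. Every persistent MSM of order $M$ with $\tilde K\le K$ regimes and the same law of $x_{1:T}$ has $\tilde K=K$, and after one relabelling it has the same mechanisms, transition matrix and initial law.

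The restriction $\tilde K\le K$ is needed because a regime can always be duplicated. Thus $K$ is identified as the least number of regimes that explains the law. The competing mechanisms are arbitrary, and $\tilde Q$ may be singular.

A *switching diagram* is the edge set $\mathcal E$ of a strongly connected directed graph on $\{1,\dots,K\}$ without loops. Let $\mathcal Q(\mathcal E)$ be the set of stochastic matrices that are positive exactly on $\mathcal E$ and on the diagonal. The coordinates $(Q_{kl})_{(k,l)\in\mathcal E}$ make it an open subset of $\mathbb R^{\mathcal E}$. Fully connected and cyclic switching are both examples.

**Theorem 3.2.** *Let $p_1,\dots,p_K$ be mechanisms of order $M$, with $K\ge2$. Assume that, for some nonempty connected open set $U\subseteq\mathbb R^d$:*

*(i) for almost every $h\in U^M$, the functions $p_1(\cdot|h),\dots,p_K(\cdot|h)$ are linearly independent on $U$;*

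*(ii) for every $h\in U^M$, these functions are locally Lipschitz on $U$.*

*Then for each switching diagram $\mathcal E$ there is a nonzero polynomial $\Delta$ on $\mathbb R^{\mathcal E}$ with the following property. For every $Q\in\mathcal Q(\mathcal E)$ with $\Delta(Q)\ne0$, every initial law and every $T\ge(K+1)(2M+1)$, the MSM (1) is nonparametrically identifiable.*

In particular, identifiability holds on an open dense set of transition matrices of full Lebesgue measure.

*Proof sketch:* The full proof is in Appendix B and has four steps.

1. For $Q$ outside a hypersurface, any equivalent model is related to the true one by invertible matrices $G(h),H(h)$ satisfying
$$G(h)\tilde Q=QH(h),\qquad H(h)\tilde D(h,y)=D(h,y)G(h\cdot y),\qquad G(h)\mathbf 1=H(h)\mathbf 1=\mathbf 1.\tag{3}$$
2. We vary one observation and read (3) over the field generated by the true densities. That observation leaves the history after $M$ steps. A backward induction over these steps confines the algebraic zeros and poles of a competing density to a fixed finite set.
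3. It follows that, at almost every history in $U^M$, only finitely many matrices $H(h)$ can occur. This finite list does not depend on $Q$.
4. Every candidate other than a relabelling imposes a nontrivial affine equation on $Q$.

Step 1 adapts the classical change of basis between equivalent HMMs (Gilbert, 1959; Ito et al., 1992). Balsells-Rodas et al. (2026b) obtain a history-dependent matrix in a similar way, and reduce it to a permutation using Gaussian structure. Steps 2–4 are the new part. Generic identifiability results such as those of Petrie (1969) and Allman et al. (2009) for discrete HMMs let the emissions vary generically too. Here the mechanisms are fixed, and the competitors form an infinite-dimensional class.

**Scope of the assumptions.** Assumption (i) concerns only the $K$ true densities, as in Gassiat et al. (2016). Both assumptions hold in the following cases.

- The analytic Gaussian regimes of Balsells-Rodas et al. (2024b).
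- Gaussian regimes with continuous moments, such as ReLU networks, whose pairs of moments are distinct almost everywhere on $U^M$ for one ball $U$.
- Additive models $x_t=f_{s_t}(h)+\varepsilon_t$ with any positive, locally Lipschitz noise density, when the $f_k$ are continuous and pairwise distinct almost everywhere (Appendix D).

**Arbitrary regime priors.** If the Markov property of the regimes is also abandoned, exactly one kind of ambiguity appears.

**Theorem 3.3.** *Assume (i), let $T\ge4M+2$, and fix the initial densities in (2). The following hold for Lebesgue almost every prior $c$.*

*(a) Every free-prior MSM of order $M$ with $\tilde K\le K$ regimes and the same law has $\tilde K=K$ and*
$$\tilde{\mathbf p}(y|h)=C\,\mathbf p(y|h)\qquad\text{for all }h,y,$$
*for one constant invertible matrix $C$ with $C\mathbf 1=\mathbf 1$.*

*(b) Every stochastic matrix $C$ close enough to the identity arises in this way.*

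See Appendix C for the proof.

### 3.2 Regime-dependent Causal Discovery

Suppose that regime $k$ is an SEM with causal graph $\mathcal G_k$. Call a class of SEMs *graph-identifiable* if any two members with the same mechanism have the same graph. This is a property of stationary models alone.

One such class consists of all SEMs without instantaneous effects that are *minimal*, meaning that the conditional law of each variable depends on each of its parents. It allows any functional form and any noise.

**Corollary 3.4.** *In each case below, every competitor of the stated type with at most $K$ regimes and the same law has the graphs $\mathcal G_1,\dots,\mathcal G_K$, up to permutation.*

*(a) Markov switching. The hypotheses of Theorem 3.2 hold with $\Delta(Q)\neq0$, the competitor is persistent, and both models take their regimes from one graph-identifiable class. Instantaneous effects are allowed.*

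*(b) Almost every free prior, with $T\ge4M+2$. Both models are minimal, have no instantaneous effects, and have additive noise of unknown law. The true mechanisms are $g(y-f_k(h))$ with continuous $f_k$. For $k\ne l$, the difference $f_k-f_l$ is nonzero almost everywhere and is not constant on any nonempty open set.*

See Appendix D for the proof. In case (a) the whole model is identified. So are the posterior law of the regime path and the switching frequencies computed from it.

## 4 Estimation

Identifiability yields consistency by a standard compactness argument. Let $\Theta$ be a class of persistent $K$-regime MSMs whose initial laws have densities. Assume that every sequence in $\Theta$ has a subsequence along which the transition matrices, initial densities and mechanisms converge pointwise to those of a member of $\Theta$.

Given $N$ independent sequences of length $T$, let $\hat\theta_N\in\Theta$ minimise, up to $1/N$, the Prokhorov distance between the model law and the empirical law.

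**Proposition 4.1.** *Suppose the true model $\theta\in\Theta$ satisfies the hypotheses of Theorem 3.2 with $\Delta(Q)\ne0$. Then, almost surely, every subsequential limit of $\hat\theta_N$ in $\Theta$ is a relabelling of $\theta$.*

*Proof.* Almost surely the empirical law converges weakly to $P_\theta$. By the triangle inequality, so does $P_{\hat\theta_N}$. If a subsequence converges to $\tilde\theta\in\Theta$, its laws converge to $P_{\tilde\theta}$ by Scheffé's lemma. Hence $P_{\tilde\theta}=P_\theta$, and Theorem 3.2 applies. ∎

## 5 Examples

All three examples have $d=M=1$ and two regimes $s=\pm1$.

**The exceptional set can be nonempty.** Fix $0<\lambda<1$ and set

$$m(x)=\operatorname{artanh}(\lambda\tanh x),\qquad p_s(y|x)=\mathcal N\big(y;\,m(x)+s,\,1\big).$$

Let each regime persist with probability $(1+\lambda)/2$, and start from $P(s_1=s|x_1)\propto e^{sx_1}$.

Suppose that $P(s_t=s|x_{1:t})\propto e^{sx_t}$. Then $\mathbb E[s_{t+1}|x_{1:t}]=\lambda\tanh x_t$, so the predictive weights are proportional to $e^{sm(x_t)}$. As a function of $s$, the likelihood is proportional to $e^{s(x_{t+1}-m(x_t))}$. The same formula therefore holds at time $t+1$.

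It follows that $(x_t)$ is a Markov chain, that is, an MSM with one regime. Yet the model is analytic and Gaussian, its densities are linearly independent, and $Q$ is invertible. The HMM theorem of Gassiat et al. (2016) is thus false for MSMs. By Theorem 3.2, these same mechanisms are identifiable for every positive $Q$ off an algebraic curve.

**Continuity cannot be dropped.** For signs $x,y$, let $q_s(\cdot|x)$ be a fair coin if $s\neq x$, and let it return $x$ with probability $9/10$ if $s=x$. Put

$$p_s(y|x)=2\,\mathcal N(y;0,1)\,q_s(\operatorname{sgn}y\,|\operatorname{sgn}x),\qquad \operatorname{sgn}0:=1.$$

These densities are positive and linearly independent at every history, but they jump at zero. Appendix E gives a nonempty *open* set of matrices $Q$ for which, with suitable initial laws, a different two-regime model of the same form has the same law.

**Free priors can create edges.** Let $p_+(y|x)=\mathcal N(y;0,1)$ and $p_-(y|x)=\mathcal N(y;x/2,1)$. Only the second regime has a lagged edge. Theorem 3.3(b) with a positive matrix $C$ gives an equivalent model in which both regimes have it. Some restriction on the mechanisms, such as additivity, is therefore necessary in Corollary 3.4(b).

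## 6 Conclusions

Outside an algebraic hypersurface of switching probabilities, the law of a finite window determines the number of regimes, their mechanisms, their lagged causal graphs and the switching law. No parametric family is involved, and the result holds at every lag order. Under almost every unrestricted prior, the mechanisms are determined up to a constant recombination.

The parametric theorems cited above remain complementary, since they apply to non-generic switching laws within their families. Our proof establishes the existence of $\Delta$ without bounding its degree, and it gives no convergence rates. It does not cover feedback from observations to regimes. We do not know whether linear independence can be weakened to distinctness, as it can for HMMs.

## A Zeros and Poles in Function Fields

We use one standard fact. Let $\mathbb F$ be a finitely generated field extension of $\mathbb C$. There is a set $\mathcal V$ of valuations $v:\mathbb F^\times\to\mathbb Z$, vanishing on $\mathbb C^\times$, such that:

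- each $f\in\mathbb F^\times$ has $v(f)=0$ for all but finitely many $v\in\mathcal V$;
- if $v(f)=0$ for all $v\in\mathcal V$, then $f\in\mathbb C$.

These are the orders of vanishing along the prime divisors of a normal projective variety with function field $\mathbb F$ (Hartshorne, 1977, Lemma II.6.1, Proposition II.6.3A and Theorem I.3.4). The next lemma is the argument behind the unit theorem of Rosenlicht (1957).

**Lemma A.1.** *Let $L\subset\mathbb F$ be a finite-dimensional complex subspace, and let $\Sigma\subset\mathcal V$ be finite. Up to scalar multiples, only finitely many nonzero $f\in L$ have $v(f)=0$ for all $v\notin\Sigma$.*

*Proof.* Elements with distinct values of $v$ are linearly independent over $\mathbb C$. Hence each $v$ takes finitely many values on $L\setminus\{0\}$, and only finitely many vectors $(v(f))_{v\in\Sigma}$ occur. Two of the functions in question with the same vector have a constant ratio. ∎

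The following lemma lets us apply this to functions that are not analytic.

**Lemma A.2.** *Let $A$ be a finitely generated unital $\mathbb C$-algebra of functions on a nonempty set $B$. Then $B$ is a finite union of nonempty sets $Y$ such that each restriction $A|_Y$ is an integral domain.*

*Proof.* Since $A$ is Noetherian, it has finitely many minimal primes $\mathfrak p_i$. Let $Y_i\subseteq B$ be the common zero set of $\mathfrak p_i$. The functions vanishing at a given point form a prime ideal, so the $Y_i$ cover $B$.

Suppose $f\in A$ vanishes on $Y_i$. Choose $g\notin\mathfrak p_i$ lying in every other minimal prime. Then $fg$ vanishes on $B$, so $f\in\mathfrak p_i$. Thus $A|_{Y_i}\cong A/\mathfrak p_i$, and in particular $Y_i$ is nonempty. ∎

## B Proof of Theorem 3.2

Section B.1 selects suitable histories. Section B.2 derives (3), Section B.3 proves finiteness, and Section B.4 constructs $\Delta$.

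Let $\mathcal L$ be the space of real matrices supported on $\mathcal E$ and the diagonal. We identify the affine space $\mathcal L_1=\{Q\in\mathcal L:Q\mathbf 1=\mathbf 1\}$ with $\mathbb R^{\mathcal E}$. Note that $I\in\mathcal L_1$. For a word $w=y_1\cdots y_n$, put

$$A(h,w)=QD(h,y_1)\,QD(h\cdot y_1,y_2)\cdots QD(h\cdot y_1\cdots y_{n-1},y_n).$$

If the row vector $\alpha$ is the law of $s_M$ given $x_{1:M}=h$, the next $n$ observations have conditional density $\alpha A(h,w)\mathbf 1$.

### B.1 Nondegenerate histories

Let $\Omega_0=U^M$ and

$$\Omega_{j+1}=\big\{h\in U^M:\ \text{the vectors }\mathbf p(y|h)\text{ with }y\in U,\ h\cdot y\in\Omega_j\text{ span }\mathbb R^K\big\}.$$

By induction, these sets are open and decreasing. They also have full measure in $U^M$. Indeed, if $\Omega_j$ has full measure, then for almost every $h$ the admissible $y$ are dense in $U$, by Fubini's theorem. Continuity and (i) then give $h\in\Omega_{j+1}$. Hence

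$$\Omega^*=\{h\in\Omega_1:\ h\cdot x\in\Omega_{M-1}\text{ for almost every }x\in U\}$$

has full measure too.

By Fubini's theorem again, we can fix $h^-\in\Omega^*$ and $y_0\in U$ such that $h^0=h^-\cdot y_0\in\Omega^*$ and $h^0\cdot y\in\Omega^*$ for almost every $y\in U$. We can then fix $y_1,\dots,y_K\in U$ such that

$$h^i=h^0\cdot y_i\in\Omega^*,\qquad \mathbf p(y_1|h^0),\dots,\mathbf p(y_K|h^0)\text{ form a basis of }\mathbb R^K.\tag{4}$$

None of these choices involves $Q$.

### B.2 Equivalent models are conjugate

Let $h_*=0^M$ be the zero history. A *loop* is either the one-letter word $0$ or a word $u0^M$ with $|u|=M+1$. Every loop leads from $h_*$ to $h_*$. Call $Q\in\mathcal L$ *rich* if the matrices $A(h_*,w)$, over all loops $w$, generate the full matrix algebra.

**Lemma B.1.** *There is a nonzero polynomial $\Delta_0$ on $\mathcal L_1$ such that $Q$ is invertible and rich whenever $\Delta_0(Q)\neq0$.*

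*Proof.* A matrix is rich exactly when some $K^2$ products of loop matrices are linearly independent. For each choice of products, this is the nonvanishing of a determinant that is polynomial in $Q$.

We first find a rich matrix in $\mathcal L$. Put $D_*=D(h_*,0)$ and $B=QD_*$, so that $B$ also ranges over $\mathcal L$. The one-letter loop gives $B$. A loop of length $n$ gives $BN_1\cdots BN_n$, where $N_t=D_*^{-1}D_t$ and $D_t$ is the diagonal matrix of its $t$-th transition.

Take $B=\operatorname{diag}(\delta)+\epsilon J$, where $J$ is the adjacency matrix of $\mathcal E$ and the real numbers $\delta_k$ are distinct and nonzero. For small $\epsilon$, this matrix is diagonalised by

$$P_\epsilon=I+\epsilon S+O(\epsilon^2),\qquad S_{kl}=\frac{J_{kl}}{\delta_l-\delta_k}\quad(k\neq l).$$

We have $P_\epsilon^{-1}N_tP_\epsilon=N_t+\epsilon(N_tS-SN_t)+O(\epsilon^2)$. Write $N_{t,k}$ for the diagonal entries of $N_t$. For $(k,l)\in\mathcal E$, the $(k,l)$ entry of the loop matrix in the new basis is

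$$\frac{\epsilon}{\delta_l-\delta_k}\sum_{t=1}^n\delta_k^t\delta_l^{\,n-t}\,(N_{t,k}-N_{t,l})\prod_{r<t}N_{r,k}\prod_{r>t}N_{r,l}+O(\epsilon^2).$$

By (i), the ratio $p_k/p_l$ is not constant. We can therefore choose $u$ so that $N_{M+1,k}\ne N_{M+1,l}$. The sum is then a nonzero polynomial in $\delta$.

Choose $\delta$ so that these sums are nonzero for all edges, and then take $\epsilon\ne0$ small. In the new basis, the generated algebra contains every $e_ke_k^\top$, because $B$ has distinct eigenvalues. It therefore contains $e_ke_l^\top$ for every edge. Strong connectivity gives all matrix units.

One of the determinants is thus a nonzero polynomial on $\mathcal L$. Hence some rich $Q$ is positive on $\mathcal E$ and on the diagonal. Richness is preserved by $Q\mapsto c\Lambda^{-1}Q\Lambda$ for $c>0$ and positive diagonal $\Lambda$. By the Perron–Frobenius theorem, such a change makes $Q$ stochastic. So some determinant is nonzero on $\mathcal L_1$. Let $\Delta_0$ be its product with $\det Q$, which is nonzero at $I$. ∎

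A *conjugacy* is a tuple $(Q,\tilde Q,\tilde{\mathbf p},G,H)$ that satisfies (3) for all $h,y$, where:

- $Q$, $\tilde Q$, $G(h)$ and $H(h)$ are invertible real $K\times K$ matrices;
- $\tilde{\mathbf p}$ is a vector of mechanisms;
- $\tilde Q$ is irreducible and has no zero on its diagonal.

Only $\mathbf p$ is held fixed in this definition. Applying the middle identity of (3) to $\mathbf 1$ gives

$$\tilde{\mathbf p}(y|h)=H(h)^{-1}\mathbf p(y|h),\qquad G(h\cdot y)=D(h,y)^{-1}H(h)\operatorname{diag}\big(H(h)^{-1}\mathbf p(y|h)\big).\tag{5}$$

**Lemma B.2.** *Let $Q\in\mathcal Q(\mathcal E)$ satisfy $\Delta_0(Q)\ne0$, and let $T\ge(K+1)(2M+1)$. Every competitor in Definition 3.1 has $\tilde K=K$ and belongs to a conjugacy.*

*Proof.* For almost every initial history $h_0$ under the common law of $x_{1:M}$, the conditional laws of the later observations agree. Their densities are continuous, so

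$$\alpha A(h_0,w)\mathbf 1=\tilde\alpha\tilde A(h_0,w)\mathbf 1\qquad(|w|\le T-M).\tag{6}$$

Fix one such $h_0$. All the matrices $A(h,w)$ are invertible.

*Futures span.* For any $h$, take the words $w=h^0y_i$ from (4). The vectors $A(h,w)\mathbf 1=A(h,h^0)\,Q\,\mathbf p(y_i|h^0)$ form a basis, and $|w|=M+1$.

*Pasts span.* Start from the nonzero row $\alpha A(h_0,0^M)$ and apply at most $j$ loops. By richness, the span of the resulting rows grows strictly with $j$ until it is the whole space. Thus $K-1$ loops suffice. Now append any history $h$. We obtain words $u_1,\dots,u_K$ ending in $h$, of length at most $2M+(K-1)(2M+1)$, for which the rows $\alpha A(h_0,u_i)$ form an invertible matrix $F$.

Let $\tilde F$ have rows $\tilde\alpha\tilde A(h_0,u_i)$, and set $G(h)=F^{-1}\tilde F$. The bound on $T$ lets us apply (6) to $u_iw$ whenever $|w|\le M+2$. This gives

$$A(h,w)\mathbf 1=G(h)\tilde A(h,w)\mathbf 1\qquad(|w|\le M+2).\tag{7}$$

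Since futures span, $G(h)$ has rank $K$. Hence $\tilde K=K$, and the vectors $\tilde A(h,w)\mathbf 1$ with $|w|=M+1$ also span. The empty word gives $G(h)\mathbf 1=\mathbf 1$.

Apply (7) to $(h,yw)$ and to $(h\cdot y,w)$, with $|w|=M+1$. By spanning,

$$QD(h,y)G(h\cdot y)=G(h)\tilde Q\tilde D(h,y).$$

Thus $\tilde Q$ is invertible, and (3) holds with $H(h)=Q^{-1}G(h)\tilde Q$.

Finally, $\tilde A(h_*,w)=G(h_*)^{-1}A(h_*,w)G(h_*)$ for every loop, so these matrices generate the full algebra. If $\tilde Q$ were reducible, they would share a proper invariant coordinate subspace. Hence $\tilde Q$ is irreducible. Its diagonal is positive by persistence. ∎

### B.3 Only finitely many changes of basis occur

**Lemma B.3.** *Let $h\in U^M$ and $x^\circ\in U$ satisfy $h\cdot x^\circ\in\Omega_{M-1}$. There is an open ball $B\subseteq U$ around $x^\circ$ that is a finite union of nonempty sets $Y$ with the following property. On each $Y$, only finitely many functions $x\mapsto\tilde p_l(x|h)$, up to scalar multiples, arise from all conjugacies together.*

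*Proof.* **A finite tree of continuations.** Build a tree of words whose root is the empty word. A node $w$ of depth $j\le M-1$ will satisfy $h\cdot x^\circ w\in\Omega_{M-1-j}$.

- If $j\le M-2$, use the definition of $\Omega_{M-1-j}$ to give $w$ exactly $K$ children $wy$, such that the vectors $\mathbf p(y|h\cdot x^\circ w)$ form a basis.
- If $j=M-1$, give $w$ the single child $w0$.

Choose $B$ so that all these bases remain bases when $x^\circ$ is replaced by any $x\in B$.

For each node $w$, let $D_w(x)$ be the diagonal matrix of the last transition of the word $xw$, started from $h$. Put $\mathbf p_w=D_w\mathbf 1$. Apply Lemma A.2 to the algebra generated by the entries of all the $D_w$. Fix one of the resulting sets $Y$, and let $\mathbb F$ be the fraction field of the restricted algebra.

Let $\Sigma\subset\mathcal V$ consist of the valuations that are nonzero on a diagonal entry of some $D_w$, or on the determinant of one of the bases above. This set is finite. Neither $Y$ nor $\Sigma$ depends on a conjugacy.

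**The conjugacy over $\mathbb F$.** Now take any conjugacy. Define $\tilde D_w$ in the same way as $D_w$, and put

$$G_w(x)=G(h\cdot xw),\qquad H_w(x)=H(h\cdot xw).$$

Let $H_w^-$ be the $H$-matrix of the parent of $w$. At the root, let it be the constant matrix $H(h)$. Then

$$H_w^-\tilde D_w=D_wG_w,\qquad G_w\tilde Q=QH_w,\qquad G_w\mathbf 1=H_w\mathbf 1=\mathbf 1.\tag{8}$$

Consider the functions $f/g$ on $Y$, with $f,g$ in the restricted algebra and $g$ nowhere zero. They form a subring of $\mathbb F$ in which every nowhere-zero function is invertible. Start from $H(h)$, and repeatedly use (5) and $H_w=Q^{-1}G_w\tilde Q$. This shows that all the matrices in (8) are invertible over that subring. We may therefore read (8) over $\mathbb F$.

Fix $v\notin\Sigma$. Call a matrix *integral* if all its nonzero entries have $v\ge0$. Call it *unimodular* if it and its inverse are integral. Call it *split* if it equals $V\Lambda$, with $V$ unimodular and $\Lambda$ invertible and diagonal. Invertible constant matrices, the $D_w$ and the chosen bases are all unimodular.

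**Backward induction.** We claim that every $G_w$ is unimodular. At depth $M$ we have $h\cdot xw=w$, so $G_w$ is constant and the claim holds. Assume the claim at depth $j+1$, and let $w$ have depth $j$.

1. *$H_w$ is split and $G_w$ is integral.* Take a child $w'$ of $w$. Then $H_w=V\tilde D_{w'}^{-1}$, where $V=D_{w'}G_{w'}$ is unimodular. From $H_w\mathbf 1=\mathbf 1$ we get $\tilde D_{w'}^{-1}\mathbf 1=V^{-1}\mathbf 1$, so $\tilde D_{w'}^{-1}$ is integral. Hence $H_w$ and $G_w=QH_w\tilde Q^{-1}$ are integral. This holds at every node of depth $j$.

2. *$G_w$ is split.* Since $G_w=D_w^{-1}H_w^-\tilde D_w$, it suffices to show that $H^-=H_w^-$ is split. If $j=0$, it is constant. If $j\geq 1$, put $\Pi_l=H^-e_le_l^\top(H^-)^{-1}$. Let $u$ be any of the $K$ children of the parent of $w$. By (5), column $l$ of $D_uG_u$ equals $\Pi_l\mathbf p_u$, and it is integral by step 1. The vectors $\mathbf p_u$ form a unimodular matrix, so $\Pi_l$ is integral.

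   Write $H^-=V\Lambda$, with $\Lambda$ diagonal and chosen so that the least valuation in each column of $V$ is zero. Then $\Pi_l$ is column $l$ of $V$ times row $l$ of $V^{-1}$. That row must therefore be integral. Hence $V$ is unimodular.

3. *$G_w$ is unimodular.* Write $G_w=V\Lambda$ and $H_w=V'\Lambda'$ in split form. Put $a_l=v(\Lambda_{ll})$ and $b_l=v(\Lambda'_{ll})$. By (8), the matrix
$$\Lambda\tilde Q\Lambda'^{-1}=V^{-1}QV'$$
is unimodular. Hence $a_l\ge b_m$ whenever $\tilde Q_{lm}\ne0$, and taking determinants gives $\sum a_l=\sum b_l$. Since the diagonal of $\tilde Q$ has no zero, $a=b$. Irreducibility then makes all the $a_l$ equal.

   Thus $G_w=\lambda V''$ for a scalar $\lambda\in\mathbb F^\times$ and a unimodular $V''$. The vector $V''\mathbf 1$ has least valuation zero, so $G_w\mathbf 1=\mathbf 1$ gives $v(\lambda)=0$.

This proves the claim. At the root, $\tilde D_\emptyset=H(h)^{-1}D_\emptyset G_\emptyset$ is therefore unimodular. So $v(\tilde p_l(\cdot|h))=0$ for all $l$ and all $v\notin\Sigma$. By (5), these functions lie in the span of $p_1(\cdot|h),\dots,p_K(\cdot|h)$. Lemma A.1 completes the proof. ∎

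**Proposition B.4.** *For each $h\in\Omega^*$, only finitely many matrices $H(h)$ occur among all conjugacies.*

*Proof.* It suffices to show that only finitely many rows $\beta$ of $H(h)^{-1}$ occur. Each such row satisfies $\beta\mathbf 1=1$, and $\beta\mathbf p(x|h)=\tilde p_l(x|h)>0$ for the corresponding $l$.

The open set $\{x\in U:h\cdot x\in\Omega_{M-1}\}$ has full measure in $U$. Cover it by countably many balls from Lemma B.3. For each of the countably many resulting sets $Y$, let $L_Y\subseteq\mathbb R^K$ be the span of $\{\mathbf p(x|h):x\in Y\}$. Then $\ker\beta\cap L_Y$ is a hyperplane of $L_Y$. By Lemma B.3, it has only finitely many possible values.

Suppose that infinitely many distinct rows $\beta_1,\beta_2,\dots$ occur. By a diagonal argument, we may assume that for each $Y$ the subspace $\ker\beta_m\cap L_Y$ is eventually equal to some $N_Y$. Finitely many of the $N_Y$ already span their sum. Hence two distinct rows $\beta,\beta'$ of the sequence vanish on every $N_Y$.

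The function

$$\psi(x)=\frac{\beta'\mathbf p(x|h)}{\beta\mathbf p(x|h)}$$

is then constant on each $Y$. It takes finitely many values on each ball, so by continuity it is constant on each ball. By (ii), $\psi$ is locally Lipschitz on $U$, and its gradient vanishes almost everywhere. Since $U$ is connected, $\psi$ is constant.

As $h\in\Omega_1$, the row $\beta'$ is a multiple of $\beta$. Both rows sum to one, so $\beta'=\beta$. This is a contradiction. ∎

### B.4 Conclusion

*The polynomial.* For a conjugacy and $i=1,\dots,K$, put

$$Z_i=G(h^i)G(h^0)^{-1},\qquad Z_i'=H(h^i)H(h^0)^{-1}.$$

By Proposition B.4, there are finitely many possibilities for $H$ at $h^-,h^0,\dots,h^K$. By (5), the same is true of $G$ at $h^0,\dots,h^K$. So the pairs $(Z_i,Z_i')$ from all conjugacies form a finite set $\mathcal Z$, which does not depend on $Q$. Each pair satisfies $Z_i\mathbf 1=\mathbf 1$. Moreover, $G(h^i)^{-1}QH(h^i)=\tilde Q=G(h^0)^{-1}QH(h^0)$, so

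$$QZ_i'=Z_iQ.\tag{9}$$

Suppose that $(Z,Z')\in\mathcal Z$ satisfies $QZ'=ZQ$ for every $Q\in\mathcal L_1$. Taking $Q=I$ gives $Z'=Z$. Taking $Q=I+e_k(e_l-e_k)^\top$, with $(k,l)\in\mathcal E$, shows that $Z$ commutes with a matrix whose range is $\mathbb Re_k$. Every $k$ has an outgoing edge, so $Z$ is diagonal. Then $Z\mathbf 1=\mathbf 1$ gives $Z=I$.

For each pair in $\mathcal Z$ other than $(I,I)$, some entry of $QZ'-ZQ$ is therefore a nonzero affine function on $\mathcal L_1$. Choose one such entry for each pair. Let $\Delta$ be the product of these functions and $\Delta_0$.

*Identification.* Let $\Delta(Q)\ne0$, and take a competitor as in Definition 3.1. By Lemma B.2 it belongs to a conjugacy. By (9) and the choice of $\Delta$, every $Z_i$ equals $I$. Thus $G(h^i)=G(h^0)=:P$ for all $i$, and (3) gives

$$H(h^0)_{kl}\,\tilde p_l(y_i|h^0)=p_k(y_i|h^0)\,P_{kl}\qquad(i=1,\dots,K).\tag{10}$$

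If a column of $P$ had two nonzero entries, two rows of the matrix $(p_k(y_i|h^0))_{k,i}$ would be proportional. This contradicts (4). Since $P$ is invertible and $P\mathbf 1=\mathbf 1$, it is a permutation matrix. By (10), $H(h^0)$ has the same zero pattern as $P$. Its rows sum to one, so $H(h^0)=P$.

Relabel the competitor so that $P=I$. Then $\tilde Q=Q$. At any history with $G(h)=I$, we now have $H(h)=I$. Equation (5) then gives $\tilde{\mathbf p}(\cdot|h)=\mathbf p(\cdot|h)$, and $G(h\cdot y)=I$ for all $y\in\mathbb R^d$. Every history is reached from $h^0$ in $M$ steps, so $\tilde{\mathbf p}=\mathbf p$ everywhere.

Finally, (6) holds for almost every initial history and futures span. Hence $\tilde\alpha=\alpha$ almost surely, and the initial laws agree. ∎

## C Proof of Theorem 3.3

**(a)** Put $n=M+1$. For $w=y_1\cdots y_j$, define

$$\Phi_j(h,w)=\mathbf p(y_1|h)\otimes\mathbf p(y_2|h\cdot y_1)\otimes\dots\otimes\mathbf p(y_j|h\cdot y_1\cdots y_{j-1}).$$

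If $h\in\Omega_j$, these tensors span $(\mathbb R^K)^{\otimes j}$ as $w$ ranges over $U^j$. This follows by induction from $\Phi_{j+1}(h,yw)=\mathbf p(y|h)\otimes\Phi_j(h\cdot y,w)$.

By Fubini's theorem, fix $h\in\Omega_n$ such that, for each $j\le M$, we have $h\cdot w\in\Omega_1$ for almost every $w\in U^j$. We now omit $h$ from the notation $\Phi_j$.

*A linear relation between the models.* Choose $K^n$ words $u_i$ of length $n$ for which the $\Phi_n(u_i)$ form a basis. Each tensor $\Psi_i=\Phi_{n+M}(u_ih)$ is the product of $\Phi_n(u_i)$ with a nonzero tensor, so the $\Psi_i$ are linearly independent.

The density of $x_{1:4M+2}$ at the word $hu_ihw$ equals $F(\Psi_i\otimes\Phi_n(w))$. Here $F$ is the linear functional obtained by weighting $c$ with $\pi_{s_M}(h)$ and summing over $s_M$ and all regimes after time $4M+2$. As $c$ ranges over all real arrays, $F$ ranges over all linear functionals. Hence the determinant of the $K^n$ functionals $F(\Psi_i\otimes\cdot)$ is a nonzero homogeneous polynomial in $c$. It is nonzero for almost every prior.

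Fix such a prior. The two models have the same continuous density, and the competitor's value at $hu_ihw$ is linear in $\tilde\Phi_n(w)$. Solving the resulting linear system gives a matrix $L_n$ with $\Phi_n(w)=L_n\tilde\Phi_n(w)$ for all $w$. Integrating out the last letters gives matrices $L_j$ with

$$\Phi_j(w)=L_j\tilde\Phi_j(w)\qquad\big(w\in(\mathbb R^d)^j,\ 1\le j\le n\big).\tag{11}$$

*Removing the dependence on the history.* We show, for $j=0,\dots,M$, that there is an invertible matrix $R_j$ with

$$\mathbf p(y|h\cdot w)=R_j\,\tilde{\mathbf p}(y|h\cdot w)\qquad\text{for all }w\in(\mathbb R^d)^j,\ y\in\mathbb R^d.\tag{12}$$

Since $h\in\Omega_1$, the matrix $R_0=L_1$ has rank $K$. In particular $\tilde K=K$.

Assume (12) for all indices below $j$. Then $\Phi_j=(R_0\otimes\dots\otimes R_{j-1})\tilde\Phi_j$. By (11) at length $j+1$, there are constant square matrices $\Lambda_{kl}$ with

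$$p_k(y|h\cdot w)\,\Phi_j(w)=\sum_l\tilde p_l(y|h\cdot w)\,\Lambda_{kl}\Phi_j(w)\qquad\text{for all }w,y.\tag{13}$$

Suppose $h\cdot w\in\Omega_1$. Since $\Phi_j(w)\neq0$, equation (13) expresses $\mathbf p(\cdot|h\cdot w)$ linearly through $\tilde{\mathbf p}(\cdot|h\cdot w)$. The values of the latter therefore span $\mathbb R^K$. Solving (13) shows that $\Phi_j(w)$ is an eigenvector of every $\Lambda_{kl}$.

Such words are dense in $U^j$, so by continuity this holds for all $w\in U^j$. The eigenvalue is continuous in $w$ and lies in a finite spectrum. Since $U^j$ is connected, it is a constant $(R_j)_{kl}$. The $\Phi_j(w)$ span, so $\Lambda_{kl}=(R_j)_{kl}I$. Now (13) gives (12), and $R_j$ is invertible because $h\cdot w\in\Omega_1$ for some $w$.

For $j=M$, the history $h\cdot w=w$ is arbitrary. Take $C=R_M^{-1}$. Integrating over $y$ gives $C\mathbf 1=\mathbf 1$.

**(b)** Almost every $c$ is strictly positive. For an invertible stochastic $C$, the entries of $C\mathbf p$ are mechanisms. Define

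$$\tilde c(s_M,l_{M+1:T})=\sum_{s_{M+1:T}}c(s_{M:T})\prod_{t=M+1}^T(C^{-1})_{s_tl_t}.$$

This array sums to one, and it is positive when $C$ is near $I$. Substituting $\tilde c$ and $C\mathbf p$ into (2) returns the original density. ∎

## D Proof of Corollary 3.4

**(a)** Theorem 3.2 matches the mechanisms up to permutation, and graph-identifiability then matches the graphs. The class of minimal SEMs without instantaneous effects is graph-identifiable. Indeed, the parents of variable $j$ are exactly the coordinates of $h$ on which the $j$-th marginal of $p(\cdot|h)$ depends.

**(b)** If a finitely supported signed measure $\mu$ satisfies $g*\mu=0$, then $\mu=0$. This is because the Fourier transform of $g$ is nonzero near the origin and that of $\mu$ is entire. Distinct translates of $g$ are therefore linearly independent, and (i) holds with $U=\mathbb R^d$.

Theorem 3.3 gives

$$\tilde g_l\big(y-\tilde f_l(h)\big)=\sum_kC_{lk}\,g\big(y-f_k(h)\big).$$

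Equivalently, $\tilde g_l=g*\mu_{l,h}$, where $\mu_{l,h}=\sum_kC_{lk}\,\delta_{f_k(h)-\tilde f_l(h)}$. By the previous paragraph, $\mu_{l,h}$ does not depend on $h$.

Take a ball of histories on which the $f_k(h)$ are pairwise distinct. Suppose $C_{lk}$ and $C_{lm}$ are both nonzero, with $k\neq m$. On this ball, $f_k-f_m$ takes its values among the differences of points of a fixed finite set. By continuity it is constant there, contrary to the hypothesis.

Each row of $C$ therefore has one nonzero entry. Since $C$ is invertible and $C\mathbf 1=\mathbf 1$, it is a permutation matrix. Minimality gives equality of the graphs. ∎

## E Example Details

We verify the second example of Section 5. The magnitudes $|x_t|$, $t\ge2$, are independent noise, so it suffices to treat the signs.

Define $a,b$ by $e^{2a}=3$ and $e^{2b}=5/3$. Direct calculation gives $q_+(y|x)/q_-(y|x)=e^{2(ay-bx)}$. Let $\sigma=(1,-1)^\top$, and parametrise $Q$ by $Q\sigma=\mu\mathbf 1+\lambda\sigma$. For $2/5<\lambda<1/2$, define $\theta>0$ by

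$$\kappa=\cosh2\theta=\frac{10-17\lambda}{15\lambda-6}>1.$$

Define stochastic matrices and competing transitions by

$$\Gamma(t)_{ks}=\frac{e^{s(t+k\theta)}}{2\cosh(t+k\theta)},\qquad\tilde q_k(y|x)=\sum_s\Gamma(bx)_{ks}\,q_s(y|x)\qquad(k,s=\pm1).$$

Let $D$ and $\tilde D$ be the diagonal matrices of $q$ and $\tilde q$. Then

$$\Gamma(bx)D(x,y)=\tilde D(x,y)\Gamma(ay),$$

because row $k$ of each side is proportional to $(e^{s(ay+k\theta)})_s$ and the row sums agree.

Define $\tilde Q$ by $\tilde Q\mathbf 1=\mathbf 1$ and

$$\tilde Q\sigma=\tilde\mu\mathbf 1+\tfrac25\sigma,\qquad\tilde\mu=\frac{\mu\,(\kappa+17/15)}{\sinh2\theta}.$$

The identity $\tanh(t\pm\theta)=(\sinh2t\pm\sinh2\theta)/(\cosh2t+\cosh2\theta)$ gives

$$\Gamma(ax)\sigma=\frac{\frac43x\mathbf 1+\sinh(2\theta)\sigma}{\kappa+5/3},\qquad\Gamma(bx)\sigma=\frac{\frac8{15}x\mathbf 1+\sinh(2\theta)\sigma}{\kappa+17/15}.$$

By the choice of $\kappa$, we have $\lambda(\kappa+17/15)=\frac25(\kappa+5/3)$. Evaluating on $\mathbf 1$ and $\sigma$ therefore shows that $\tilde Q\Gamma(bx)=\Gamma(ax)Q$ for $x=\pm1$. Hence

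$$\tilde Q\tilde D(x,y)\,\Gamma(ay)=\Gamma(ax)\,QD(x,y).$$

This identity telescopes along any sequence. The two models thus have the same law at every length when their initial regime laws satisfy $\alpha=\tilde\alpha\,\Gamma(a\operatorname{sgn}x_1)$.

Both transition matrices are strictly positive on the nonempty open set

$$2/5<\lambda<1/2,\qquad|\mu|<1-\lambda,\qquad|\tilde\mu|<3/5.$$

Their second eigenvalues are $\lambda$ and $2/5$, so the models are not relabellings of each other. ∎
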